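# Efficient estimation of unnormalized models without smoothness and at optimal evaluation cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uehara et al. (2020) showed that an unnormalized model can be estimated efficiently, without sampling and with $O(n)$ model evaluations. Their theorem needs a $d$-dimensional sample space of finite measure and a density of Hölder smoothness $\nu>d/2$. We give an estimator with the same three properties that needs no smoothness in $x$ and applies to any countably generated sample space. The exponent in its moment condition and the linear order of its cost are both optimal. When the model has smoothness $\nu>0$, a second estimator evaluates it at only $m$ of the $n$ observations and lies within $O_p(m^{-1/2-\nu/d})$ of the maximum likelihood estimator. A lower bound, valid for adaptive and sampling-based methods too, shows that uniform efficiency over the Hölder class is possible if and only if $m/n^{d/(2\nu+d)}\to\infty$. We also treat misspecified models.

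## 1 Introduction

Markov random fields, Boltzmann machines and many models for continuous data are specified through a function $p(x;\theta)$ whose integral $Z(\theta)$ is unavailable. The maximum likelihood estimator (MLE) then cannot be computed. One would like to recover its accuracy from few evaluations of $p$.

Monte Carlo MLE (Geyer, 1994) and noise contrastive estimation (Gutmann and Hyvärinen, 2012) evaluate $p$ at auxiliary samples, and with $O(n)$ independent samples they generally lose efficiency. Score matching (Hyvärinen, 2005) and related scoring rules are efficient only for special models, which Nagai and Yano (2026) characterize. The estimator of Liu et al. (2019) differentiates $p$ in $x$ and is efficient when the score lies in the span of the chosen Stein features. On discrete spaces, empirical localization is efficient (Takenouchi and Kanamori, 2017; Takenouchi, 2026). The closest work is the self density-ratio matching estimator (SDRME) of Uehara et al. (2020), which extends this to continuous spaces when the density is sufficiently smooth relative to the dimension.

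In this study, we show that smoothness is unnecessary for efficiency, and we determine how much evaluation cost it saves. Table 1 summarizes the results. None of the three estimators uses sampling.

**Table 1.** Guarantees on a continuous sample space.

| | SDRME | Partition estimator | Interpolation estimator |
|---|---|---|---|
| Smoothness in $x$ | $\nu>d/2$ | none | any $\nu>0$ |
| Sample space | finite measure | general | $[0,1]^d$ |
| Evaluations $m$ | $n$ | $n$ | any $n^{d/(2\nu+d)}\ll m\le n$ |
| Guarantee | efficient | efficient | within $O_p(m^{-1/2-\nu/d})$ of the MLE |
| Matching lower bound | none | Theorem 3 | Theorem 4 |

Several ingredients are known. The identity we start from is due to Gelfand and Dey (1994). Wang et al. (2018) use it on a partition to estimate a single normalizing constant, and Vuffray et al. (2016) use reciprocal model factors to learn Ising models. Our first loss is a continuously updated moment criterion (Hansen et al., 1996), with a growing number of moments as in Chamberlain (1987). The second estimator uses cross-fitting (Schick, 1986) and recovery of functions from random points (Krieg and Sonnleitner, 2020; Krieg et al., 2022). The rate $m^{-1/2-\nu/d}$ and the use of random bumps in lower bounds come from randomized quadrature (Bakhvalov, 1959). Two features distinguish the present problem from quadrature: the evaluation points have an unknown law, and a lower bound must account for the information in all $n$ observations.

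## 2 Preliminaries

Let $\mathcal X$ have a countably generated $\sigma$-field and a baseline measure $\mu$. Let $p(\cdot\,;\theta)$ be positive and integrable. We use the extended model
$$q_\tau(x)=e^{-c}p(x;\theta),\qquad \tau=(c,\theta^\top)^\top\in\Theta_\tau .$$
The observations $x_1,\dots,x_n$ are i.i.d. with law $P$ and density $\eta^*$. Except in Section 4.4, $\eta^*=q_{\tau^*}$.

We write $Pf$ and $\mu f$ for integrals, $\mathbb P_n$ for the empirical measure, $\mathbb P_I$ for that of $\{x_i:i\in I\}$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Put
$$\dot q_\tau=\nabla_\tau q_\tau,\qquad s_\tau=\dot q_\tau/q_\tau,\qquad s=s_{\tau^*}=(-1,\sigma^\top)^\top,\qquad \Omega=P(ss^\top).$$
The Fisher information of the normalized model is $\mathfrak I=\mathrm{Var}_P(\sigma)$. The MLE $\hat\tau_{\rm ML}$ minimizes
$$\ell_n(\tau)=-\mathbb P_n\log q_\tau+\mu q_\tau .$$
Profiling out $c$ gives the usual likelihood. We write $\ell$ for the same function with $P$ in place of $\mathbb P_n$. All estimators are taken to be measurable.

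### 2.1 Efficiency and evaluation cost

We call $\hat\theta$ *efficient* if
$$\sqrt n(\hat\theta-\theta^*)=\mathfrak I^{-1}\mathbb G_n\sigma+o_p(1).\tag{1}$$
In a model that is differentiable in quadratic mean with nonsingular $\mathfrak I$, (1) holds if and only if $\hat\theta$ is regular with limit law $\mathcal N(0,\mathfrak I^{-1})$ (van der Vaart, 1998, Lemma 8.14). An estimator is *uniformly efficient* over a class of models if the remainder in (1) tends to zero in probability uniformly over the class.

An *evaluation* at $x$ returns the whole function $\theta\mapsto p(x;\theta)$. An estimator has *budget* $m$ if it sees all $n$ observations but accesses the model only through at most $m$ evaluations. The points may be chosen anywhere, adaptively and at random. An estimator is *sampling-free* if it evaluates the model only at observations.

### 2.2 Self density-ratio matching

SDRME matches $q_\tau/\hat\eta_n$ to 1, where $\hat\eta_n$ is a kernel density estimator. Theorem 3 of Uehara et al. (2020) gives its efficiency for identifiable models that are $C^2$ in $\tau$, with compact $\Theta_\tau$ and nonsingular $\Omega$. It has four further conditions:

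- the estimating function has a bounded second derivative in $\eta$;
- $\eta^*$ has Hölder smoothness $\nu>d/2$;
- $\mu\|s\|<\infty$;
- the score satisfies a local fourth-moment bound.

The smoothness condition is printed there as $\nu/2>d$. We compare with the weaker condition $\nu>d/2$, which the proof uses to make $\|\hat\eta_n-\eta^*\|^2=o_p(n^{-1/2})$. The third condition forces $\mu(\mathcal X)<\infty$, because $\|s\|\ge1$.

## 3 Estimation with reciprocal-density matching

For every $\mu$-integrable $g$,
$$P(g/q_{\tau^*})=\mu g.\tag{2}$$
Any $g$ with a known integral therefore gives an unbiased estimating equation. The choice $g=\dot q_\tau$ gives the likelihood equation, but its integral is unknown. We approximate it by functions whose integrals are known. By (2), the approximation error causes no bias.

### 3.1 Nonsmooth case

Fix a probability density $w>0$ with distribution $W$, and put $u_\tau=w/q_\tau$ and $u=u_{\tau^*}$. Let $\mathcal A_n=\{A_1,\dots,A_J\}$ be a partition of $\mathcal X$ into $J=J_n$ cells, possibly empty, with known masses $W(A_j)$. We require that $\mathcal A_{n+1}$ equals or refines $\mathcal A_n$, and that these partitions together generate the $\sigma$-field. Write $1_j$ for the indicator of $A_j$.

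The *partition estimator* $\hat\tau_{\rm p}$ minimizes
$$L_n(\tau)=\sum_{j=1}^{J}\frac{\{\mathbb P_n(1_ju_\tau)-W(A_j)\}^2}{\mathbb P_n(1_ju_\tau^2)+J^{-2}}\tag{3}$$
over $\Theta_\tau$. Each observation enters one term, so computing (3) costs $O(n+J)$.

**Example 3.1.** Let $w_0(t)=\frac12\exp(1+|t|-e^{|t|})$, whose distribution function $W_0$ is explicit. On $\mathbb R^d$, take $w(x)=\prod_kw_0(x^{(k)})$, and take dyadic boxes in the coordinates $W_0(x^{(k)})$ as cells. On $(0,\infty)$, take $w(x)=(1+x^{-2})w_0(x-1/x)$ and dyadic intervals in $W_0(x-1/x)$.

### 3.2 Smooth case

Let $\mathcal X=[0,1]^d$ with Lebesgue measure, and let $\|\cdot\|_\nu$ be the Hölder norm of order $\nu>0$. We first build an interpolation operator $\Lambda$ from $N$ observations.

Let $\Pi$ be the space of polynomials of degree at most $\lceil\nu\rceil-1$, and let $\kappa=\dim\Pi$. Fix disjoint closed cubes $E_1,\dots,E_\kappa\subset(0,1)^d$ of equal positive volume with the following property: for any nodes $y_l\in E_l$, interpolation in $\Pi$ is unique, and the Lagrange polynomials are bounded on $[0,1]^d$ by a common constant. Small cubes around a unisolvent set have this property, by continuity of the Vandermonde determinant.

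Call a dyadic cube $Q$ *filled* if each rescaled copy $E_l(Q)\subset Q$ contains one of the $N$ observations. Let $j_0=\lfloor d^{-1}\log_2N\rfloor$, and let $Q(x)$ be the smallest filled cube of side at least $2^{-j_0}$ that contains $x$. Define $\Lambda f(x)$ as the value at $x$ of the polynomial interpolating $f$ at the first observation in each $E_l(Q(x))$. If there is no such cube, set $\Lambda f(x)=0$. The operator acts coordinatewise on vectors.

Given a budget $2\le m\le n$, split the indices into halves $D_1,D_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $I_k$ consist of the first $N=\lfloor m/2\rfloor$ indices of $D_k$. Build $\Lambda_k$ from the observations in $I_{3-k}$, so that it is independent of those in $D_k$. Define
$$\Psi(\tau)=\sum_{k=1}^2\frac{|D_k|}{n}\left\{\mathbb P_{I_k}\frac{\Lambda_k\dot q_\tau}{q_\tau}-\mu(\Lambda_k\dot q_\tau)+(\mathbb P_{D_k}-\mathbb P_{I_k})\Lambda_ks_\tau\right\}.\tag{4}$$
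The first two terms apply (2). The third brings in the observations at which the model is never evaluated.

Let $\tilde\tau$ minimize the pilot loss $\tilde\ell(\tau)=-\mathbb P_{I_1}\log q_\tau+\mu(\Lambda_1q_\tau)$. The *interpolation estimator* $\hat\tau_{\rm i}$ is a root of $\Psi$ nearest to $\tilde\tau$, or $\tilde\tau$ itself if there is no root.

This estimator is sampling-free and has budget $m$. There are at most $N$ cubes of side $2^{-j_0}$, and on each of them $\Lambda_kf$ is a polynomial determined linearly by at most $\kappa$ values of $f$. Thus $\mu(\Lambda_kf)$ and $\mathbb P_{D_k}\Lambda_kf$ are weighted sums of $N$ values of $f$. The weights are computed once, without the model. After that, each computation of $\Psi$ or $\tilde\ell$ costs $O(m)$.

## 4 Theoretical investigation

We prove efficiency of both estimators and then give the lower bounds. The proofs are in the Appendix.

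### 4.1 Efficiency in the nonsmooth case

**Assumption A.**

- (A1) $\Theta_\tau$ is compact, $\tau^*$ is an interior point, and $q_\tau=\eta^*$ $\mu$-a.e. only for $\tau=\tau^*$.
- (A2) The derivative $s$ exists, and $\Omega$ is finite and nonsingular.
- (A3) There are $r>2$ and a function $F$ with $PF^r<\infty$ such that, for all $\tau,\tau'\in\Theta_\tau$,
$$u_\tau\le F,\qquad |u_\tau-u_{\tau'}|\le F\|\tau-\tau'\|,\qquad |u_\tau-u+us^\top(\tau-\tau^*)|\le F\|\tau-\tau^*\|^2 .$$

**Theorem 1 (Efficiency without smoothness).** *Let Assumption A hold and put $\gamma=\min(1-2/r,\,1/2)$. If $J_n\to\infty$ and $J_n=o(n^{\gamma/4})$, then*
$$\sqrt n(\hat\tau_{\rm p}-\tau^*)=\Omega^{-1}\mathbb G_ns+o_p(1).\tag{5}$$
*Consequently $\hat\theta_{\rm p}$ is efficient, and $\sqrt n(\hat\theta_{\rm p}-\theta^*)\xrightarrow{d}\mathcal N(0,\mathfrak I^{-1})$.*

The choice $J_n\asymp\log n$ is valid for every $r>2$ and every sample space.

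Condition (A3) is a requirement on the user's choice of $w$. Suppose $q_\tau$ is $C^2$ in $\tau$ on a neighborhood of $\Theta_\tau$. Then the three inequalities hold with $F=wF_0$, for a finite function $F_0$ that does not depend on $w$. Any $w\le C/F_0$ satisfies (A3). Thus, for positive models and a sufficiently light-tailed $w$, none of the four conditions in Section 2.2 is needed.

**Example 4.1.** Let $\Theta_\tau$ be convex and take $w$ from Example 3.1. On $\mathbb R^d$, $F$ is bounded whenever $\log p$ and its first two $\theta$-derivatives are bounded in absolute value by a polynomial in $\|x\|$, uniformly in $\theta$. The model may be discontinuous at every $x$. On $(0,\infty)$, $F$ is bounded for the generalized gamma model $p=x^{\theta_2}e^{-\theta_1x^2}$. Uehara et al. (2020) study this model numerically, but it lies outside their theorem because $\mu(\mathcal X)=\infty$.

Since $Ps=-\Omega e_1$, where $e_1$ is the first unit vector, the limiting covariance in (5) is $\Omega^{-1}-e_1e_1^\top$. Uehara et al. (2020) report $\Omega^{-1}$ for the same expansion. The difference affects only the variance of $\hat c$.

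### 4.2 Efficiency in the smooth case

Fix $\nu>0$, $K\ge1$ and a compact convex set $\Theta_\tau$.

**Assumption B.**

- (B1) $\log q_\tau$ is $C^3$ in $\tau$. For every $\tau$, it and its $\tau$-derivatives up to order three have $\|\cdot\|_\nu\le K$.
- (B2) $\eta^*\ge1/K$ on $[0,1]^d$.
- (B3) $\Theta_\tau$ contains the ball of radius $1/K$ around $\tau^*$, and $\ell(\tau)-\ell(\tau^*)\ge\|\tau-\tau^*\|^2/K$ on $\Theta_\tau$.

Condition (B3) is a uniform version of (A1) and (A2). Let $\mathcal C(\nu,K)$ be the class of well-specified pairs $(p,\tau^*)$ satisfying Assumption B, and put
$$m_*=n^{d/(2\nu+d)},\qquad\text{so that}\qquad m_*^{-1/2-\nu/d}=n^{-1/2}.$$

**Theorem 2 (Distance to the MLE).** *If $m\to\infty$ and $m\le n$, then, uniformly over $\mathcal C(\nu,K)$,*
$$\|\hat\tau_{\rm i}-\hat\tau_{\rm ML}\|=O_p(m^{-1/2-\nu/d}).$$
*If $m/m_*\to\infty$, then $\hat\theta_{\rm i}$ is uniformly efficient over $\mathcal C(\nu,K)$.*

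Any positive smoothness therefore permits sublinear cost. In the range $\nu>d/2$ needed by SDRME, $o(\sqrt n)$ evaluations suffice.

### 4.3 Optimality

In this subsection $\Theta_\tau=[-2,2]\times[-1,1]$. All the counterexamples are one-parameter exponential families.

**Theorem 3 (Sharpness in the nonsmooth case).** *Let $\mathcal X=[0,1]$ and $w\equiv1$.*

*(i) For every sampling-free estimator sequence, there is a model satisfying (A1), (A2), and (A3) with $r=2$, in which it is not efficient.*

*(ii) For every estimator sequence whose budgets satisfy $\liminf m_n/n=0$, there is a model satisfying Assumption A with bounded $F$ in which it is not efficient. The true density can be taken continuous, with values in $[1/2,3/2]$.*

In both parts the model does not depend on $n$. Hence $r>2$ cannot be weakened to $r\ge2$ in Theorem 1, and the cost cannot be reduced to $o(n)$.

**Theorem 4 (Sharpness in the smooth case).** *There are $K_0,c_0>0$, depending only on $\nu$ and $d$, such that for $K\ge K_0$ every estimator sequence with budget $m=m_n$ satisfies*
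$$\liminf_{n\to\infty}\ \sup_{\mathcal C(\nu,K)}\Pr\left\{|\hat\theta-\hat\theta_{\rm ML}|>c_0\max(m,m_*)^{-1/2-\nu/d}\right\}\ge\frac23 .$$

**Corollary 4.1.** *Let $K\ge K_0$ and $m\le n$. A uniformly efficient estimator over $\mathcal C(\nu,K)$ with budget $m$ exists if and only if $m/n^{d/(2\nu+d)}\to\infty$. For $m_*\le m\le n$, the rate in Theorem 2 is optimal.*

In this range, the freedom to choose evaluation points by sampling or adaptation does not improve the rate.

### 4.4 Misspecified case

Now let $\eta^*$ be arbitrary and let $\tau^*$ minimize $\ell$, so that $q_{\tau^*}$ is the Kullback–Leibler projection of $\eta^*$ onto the model. Put $\varepsilon=\mu|\eta^*-q_{\tau^*}|\le2$ and $H=\nabla^2\ell(\tau^*)$.

**Theorem 5 (Misspecified models).** *If $m\to\infty$ and $m\le n$, then, uniformly under Assumption B,*
$$\|\hat\tau_{\rm i}-\hat\tau_{\rm ML}\|=O_p\{m^{-\nu/d}(m^{-1/2}+\varepsilon)\}.$$
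*In particular, if $\nu>d/2$ and $m/n^{d/(2\nu)}\to\infty$, then $\sqrt n(\hat\tau_{\rm i}-\tau^*)=H^{-1}\mathbb G_ns+o_p(1)$.*

Only the model has to be smooth here, and the unknown density may be merely measurable. For integrals observed on a random design, the kernel method of Delyon and Portier (2016) needs a smooth design density, while Holzmann and Meister (2026) avoid this by local polynomial fitting. We do not claim that $\nu>d/2$ is necessary in Theorem 5.

## 5 Conclusion

Unnormalized models can be estimated efficiently from their values at the observations, with no smoothness in $x$. The optimal number of evaluations is of order $n$ without smoothness, and the threshold is $n^{d/(2\nu+d)}$ under Hölder smoothness $\nu$. These results are asymptotic with fixed dimension, and they count evaluations rather than optimization steps. The loss (3) need not be convex. The optimal estimation rate for $m\ll m_*$ is not determined here.

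## Appendix: Proofs of the theorems

### Proof of Theorem 1

Put $\lambda=J^{-2}$, $v_j=P(1_ju^2)$ and $b_j=P(1_jus)$. The Lipschitz bound in (A3) gives $\|us\|\le F$. Write $L_n=\sum_jR_j^2/V_j$, where
$$R_j(\tau)=\mathbb P_n(1_ju_\tau)-W(A_j),\qquad V_j(\tau)=\mathbb P_n(1_ju_\tau^2)+\lambda .$$
For $y\in\mathbb R^J$ let $\|y\|_n^2=\sum_jy_j^2/(v_j+\lambda)$, so that $\|y\|_n\le J\|y\|$.

*Step 1: approximation of the score.* Define $s_n=u\sum_j1_jb_j/(v_j+\lambda)$. Let $P'$ be the finite measure $u^2\,dP$. Then $f=s/u\in L^2(P')$. Its conditional expectation given $\mathcal A_n$ is $f_n=\sum_j1_jb_j/v_j$, with null cells omitted. Martingale convergence gives $f_n\to f$ in $L^2(P')$.

We have $s_n=u(1-a_n)f_n$, where $a_n=\sum_j1_j\lambda/(v_j+\lambda)$ takes values in $[0,1]$ and satisfies $P'a_n\le J\lambda\to0$. By dominated convergence in measure,
$$\|s_n-s\|_{L^2(P)}\le\|f_n-f\|_{L^2(P')}+\|a_nf\|_{L^2(P')}\to0 .$$
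Hence
$$\Omega_n:=\sum_j\frac{b_jb_j^\top}{v_j+\lambda}=P(s_ns^\top)\to\Omega,\qquad \mathbb G_n(s_n-s)=o_p(1).\tag{6}$$

*Step 2: perturbation bounds.* By (2), the vector $R^*=R(\tau^*)$ has entries $(\mathbb P_n-P)(1_ju)$. Thus $\mathrm E\|R^*\|_n^2\le J/n$.

Let $B$ and $\hat B$ have rows $b_j^\top$ and $\mathbb P_n(1_jus)^\top$. Since the cells are disjoint, the expected squared Frobenius norm of $\hat B-B$ is at most $PF^2/n$. By (A3), uniformly in $t$,
$$\|R(\tau^*+t)-R^*+Bt\|\le O_p(n^{-1/2})\|t\|+(\mathbb P_nF)\|t\|^2.\tag{7}$$

The von Bahr–Esseen (1965) inequality states that $\mathrm E|\sum_iY_i|^a\le2\sum_i\mathrm E|Y_i|^a$ for independent centered variables and $1\le a\le2$. With $a=\min(r/2,2)$, it gives
$$\mathrm E\sum_j|(\mathbb P_n-P)(1_ju^2)|^a\le8n^{1-a}PF^{2a}.$$
Therefore $\max_j|(\mathbb P_n-P)(1_ju^2)|=O_p(n^{-\gamma})$. Also $|u_\tau^2-u^2|\le2F^2\|\tau-\tau^*\|$. So, uniformly in $t$,
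$$\max_j\left|\frac{V_j(\tau^*+t)}{v_j+\lambda}-1\right|\le J^2\{O_p(n^{-\gamma})+2(\mathbb P_nF^2)\|t\|\}.\tag{8}$$
Taking $t=0$ yields $L_n(\hat\tau_{\rm p})\le L_n(\tau^*)=O_p(J/n)$.

*Step 3: consistency and a preliminary rate.* Let $\mathcal F_0$ be the algebra $\bigcup_n\sigma(\mathcal A_n)$. A fixed $E\in\mathcal F_0$ is a union of cells for all large $n$. The Cauchy–Schwarz inequality then gives
$$|\mathbb P_n(1_Eu_{\hat\tau_{\rm p}})-W(E)|^2\le L_n(\hat\tau_{\rm p})(\mathbb P_nF^2+1)=O_p(J/n).\tag{9}$$
Put $G_E(\tau)=P(1_Eu_\tau)-W(E)$, which is continuous in $\tau$. The family $1_Eu_\tau$ is Lipschitz in $\tau$ on a compact set, with an integrable envelope and Lipschitz constant. The uniform law of large numbers and (9) show that $G_E(\hat\tau_{\rm p})\to0$ in probability.

If $G_E(\tau)=0$ for all $E\in\mathcal F_0$, the finite measures $u_\tau\,dP$ and $W$ coincide. Then $q_\tau=\eta^*$ a.e., so $\tau=\tau^*$. By compactness, outside any open neighborhood of $\tau^*$ some finite sum of the functions $|G_E|$ is bounded away from zero. Hence $\hat t=\hat\tau_{\rm p}-\tau^*=o_p(1)$.

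Fix $n_0$ with $\Omega_{n_0}$ nonsingular. The vectors $P(1_Eus)$, $E\in\mathcal A_{n_0}$, then span $\mathbb R^{\dim\tau}$. For these finitely many sets, (A3) gives
$$\mathbb P_n(1_Eu_{\hat\tau_{\rm p}})-W(E)=O_p(n^{-1/2})-P(1_Eus)^\top\hat t+o_p(\|\hat t\|).$$
Together with (9), this proves $\|\hat t\|=O_p(\sqrt{J/n})$.

*Step 4: quadratic approximation.* For large $n$, the quadratic $Q_n(t)=\|R^*-Bt\|_n^2$ has minimizer $t_n=\Omega_n^{-1}(\mathbb P_n-P)s_n$, and
$$Q_n(t)-Q_n(t_n)=(t-t_n)^\top\Omega_n(t-t_n).$$
By (6), $\sqrt n\,t_n=\Omega^{-1}\mathbb G_ns+o_p(1)$. In particular, $\tau^*+t_n\in\Theta_\tau$ with probability tending to one.

Let $t$ be either $\hat t$ or $t_n$. Then $Q_n(t)\le2\|R^*\|_n^2+2t^\top\Omega_nt=O_p(J/n)$. The remainder in (7) has $\|\cdot\|_n$-norm $O_p(J^2/n)$, and the bound in (8) is $O_p(J^2n^{-\gamma}+J^{5/2}n^{-1/2})$. Therefore
$$n|L_n(\tau^*+t)-Q_n(t)|=O_p\left(J^3n^{-\gamma}+J^{7/2}n^{-1/2}+J^4n^{-1}\right)=o_p(1),$$
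because $J^4=o(n^\gamma)$ and $\gamma\le1/2$. Since $\hat\tau_{\rm p}$ minimizes $L_n$, we get $Q_n(\hat t)-Q_n(t_n)=o_p(1/n)$. Thus $\hat t-t_n=o_p(n^{-1/2})$, which proves (5).

*Step 5: the $\theta$-component.* Write $\Omega^{-1}\mathbb G_ns=(y_c,y_\theta^\top)^\top$. Since $s=(-1,\sigma^\top)^\top$,
$$y_c-(P\sigma)^\top y_\theta=0,\qquad -(P\sigma)y_c+P(\sigma\sigma^\top)y_\theta=\mathbb G_n\sigma .$$
Eliminating $y_c$ gives $\mathfrak Iy_\theta=\mathbb G_n\sigma$, which is (1). ∎

### Proof of Theorems 2 and 5

Here all constants depend only on $\nu,d,K,\Theta_\tau$, and all stochastic orders are uniform under Assumption B. Let $\varrho(x)$ be the side of $Q(x)$, with $\varrho(x)=2$ if $Q(x)$ does not exist.

**Lemma 1.** *For every $f$ and $x$,*
$$|\Lambda f(x)-f(x)|\le C\|f\|_\nu\,\varrho(x)^\nu,\qquad \mathrm E\,\varrho(x)^{2\nu}\le CN^{-2\nu/d}.$$

*Proof.* On $Q(x)$, the function $f$ is within $C\|f\|_\nu\varrho(x)^\nu$ of a Taylor polynomial in $\Pi$. Interpolation reproduces this polynomial and has bounded Lagrange polynomials. This proves the first bound, which is trivial when $\varrho(x)=2$.

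For $0\le j\le j_0$, the event $\varrho(x)>2^{-j}$ implies that the dyadic cube of side $2^{-j}$ containing $x$ is not filled. By (B2) and $N\ge2^{j_0d}$, this has probability at most $\kappa\exp(-c'2^{(j_0-j)d})$, where $c'=\mu(E_1)/K$. Hence
$$\mathrm E\,\varrho(x)^{2\nu}\le2^{-2\nu j_0}+\kappa\sum_{j=0}^{j_0}2^{-2\nu(j-1)}e^{-c'2^{(j_0-j)d}}\le C2^{-2\nu j_0}.$$
Finally, $2^{-j_0}\le2N^{-1/d}$. ∎

*Step 1: comparison with the likelihood equation.* Replacing $\Lambda_k$ by the identity in (4) gives $\mathbb P_ns_\tau-\mu\dot q_\tau=-\nabla\ell_n(\tau)$. So $\Gamma=\Psi+\nabla\ell_n$ is given by (4) with $\Lambda_k-\mathrm{Id}$ in place of $\Lambda_k$.

By (B1), $1/q_\tau$ is bounded. Also $q_\tau$, $\dot q_\tau$, $s_\tau$ and their first $\tau$-derivatives have bounded Hölder norms. Since $\Lambda_k$ commutes with $\nabla_\tau$, Lemma 1 gives
$$\sup_\tau\|\nabla\Gamma(\tau)\|\le C\sum_k(\mathbb P_{D_k}+\mathbb P_{I_k}+\mu)\varrho_k^\nu=O_p(m^{-\nu/d}).\tag{10}$$
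Here $\varrho_k$ is the side function of $\Lambda_k$, which is independent of the observations in $D_k$.

Consider the $k$th bracket of $\Gamma(\tau^*)$, conditionally on the observations in $I_{3-k}$. Its mean is
$$\int(\Lambda_k\dot q_{\tau^*}-\dot q_{\tau^*})\,\frac{\eta^*-q_{\tau^*}}{q_{\tau^*}}\,d\mu .$$
By Lemma 1, the expected norm of this mean is at most $Cm^{-\nu/d}\varepsilon$. The conditional variance of each coordinate is at most $CN^{-1}P\varrho_k^{2\nu}$, whose expectation is at most $Cm^{-1-2\nu/d}$. Thus
$$\Gamma(\tau^*)=O_p\{m^{-\nu/d}(m^{-1/2}+\varepsilon)\}.\tag{11}$$

*Step 2: localization.* The function $\log q_\tau$ and its first two derivatives are bounded and Lipschitz in $\tau$. A finite net and Chebyshev's inequality show that $\ell_n\to\ell$ and $\nabla^2\ell_n\to\nabla^2\ell$ in probability, uniformly in $\tau$. With Lemma 1, the same argument gives $\tilde\ell\to\ell$. By (B3), $\hat\tau_{\rm ML}$ and $\tilde\tau$ are consistent.

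Condition (B3) also gives $\nabla\ell(\tau^*)=0$ and $H\succeq(2/K)I$. Moreover, $\nabla^2\ell$ is Lipschitz. Expanding the likelihood equation around $\tau^*$ yields
$$\sqrt n(\hat\tau_{\rm ML}-\tau^*)=H^{-1}\mathbb G_ns+o_p(1).\tag{12}$$

*Step 3: the root.* By (10) and Step 2, there is a closed ball $\mathcal B$ of fixed radius around $\tau^*$ on which $\|I+H^{-1}\nabla\Psi\|\le1/2$ with probability tending to one. The remaining statements hold on events of probability tending to one.

The map $\tau\mapsto\tau+H^{-1}\Psi(\tau)$ is a $\frac12$-contraction on $\mathcal B$. It maps $\mathcal B$ into itself, because $\Psi(\tau^*)=o_p(1)$. So $\Psi$ has a unique root $\tau^\circ$ in $\mathcal B$, and
$$\|\tau^\circ-\hat\tau_{\rm ML}\|\le2\|H^{-1}\Psi(\hat\tau_{\rm ML})\|\le K\|\Gamma(\hat\tau_{\rm ML})\|\le K\|\Gamma(\tau^*)\|+O_p(m^{-\nu/d}n^{-1/2}),$$
by (10) and (12). Both $\tau^\circ$ and $\tilde\tau$ converge to the center of $\mathcal B$. Hence $\tau^\circ$ is the root nearest to $\tilde\tau$, that is, $\hat\tau_{\rm i}=\tau^\circ$.

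Now (11), (12) and $m\le n$ prove Theorem 5. In the well-specified case, $\varepsilon=0$ and $H=\Omega$. Theorem 2 follows, using Step 5 of the previous proof for the $\theta$-component. ∎

### A lemma for the lower bounds

Fix a smooth function $T:[0,1]^d\to[-1,1]$ of the first coordinate, with $\mu T=0$, $T=-1$ for $x^{(1)}\le1/3$, and $T=1$ for $x^{(1)}\ge2/3$. We use the models
$$p_h(x;\theta)=h(x)e^{\theta T(x)},\qquad\theta^*=0.\tag{13}$$
An evaluation at $x$ is equivalent to learning $h(x)$. Let $P_h$ be the law with density $h/\mu h$, and let $\Pr_h$ and $\mathrm E_h$ refer to samples from it. If $\hat\theta$ is efficient in (13) and $\hat v$ is the sample variance of $T$, then (1) gives
$$\hat T:=\mathbb P_nT-\hat v\,\hat\theta=P_hT+o_p(n^{-1/2}).\tag{14}$$

Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^d$ and $0\le\varphi\le1$, and put $\beta=3^{-d}\mu\varphi$. When $M$ is a $d$th power, divide $[0,1/3]^d$ into $M$ equal cubes, and let $\varphi_j$ be $\varphi$ rescaled to the $j$th cube. Set
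$$\psi_j^M(x)=\varphi_j(x-\tfrac23e_1)-\varphi_j(x).$$
These functions have disjoint supports and satisfy $|\psi_j^M|\le1$, $\mu\psi_j^M=0$ and $\mu(T\psi_j^M)=2\beta/M$.

**Lemma 2.** *There is an absolute constant $M_0\ge1$ with the following property. Let $h_0\ge1/2$ be a known probability density, let $\omega$ be uniform on $\{\pm1\}^M$, and let $h_\omega=h_0+\delta\sum_j\omega_j\psi_j^M$. Suppose that $0<\delta\le1/4$ and*
$$M\ge\max(2m,\ 160n\delta^2,\ M_0).$$
*Then every statistic $Y$ based on $n$ observations from $h_\omega$ and $m$ adaptive evaluations of $h_\omega$ satisfies*
$$\Pr\Big(\big|Y-\textstyle\sum_j\omega_j\big|\le\sqrt M/8\Big)\le1/3 .$$

*Proof.* Each $h_\omega$ integrates to one, and each $h_\omega(x_i)$ depends on at most one sign. So the signs are independent given the observations. Let $\pi_j$ be their posterior means. Pinsker's inequality and the standard bound on mutual information give
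$$\tfrac12\,\mathrm E\sum_j\pi_j^2\le I(\omega;x_1,\dots,x_n)\le n\,\mathrm E\,\mathrm{KL}(h_\omega\|h_0)\le n\,\mathrm E\int\frac{(h_\omega-h_0)^2}{h_0}\,d\mu\le2n\delta^2 .$$
By Markov's inequality, $\sum_j\pi_j^2\le M/4$ with probability at least $0.9$.

Condition on such observations and on the internal randomness of the procedure. Let an evaluation in the support of $\psi_j^M$ reveal $\omega_j$, which determines the answer. The event that a given sequence of answers occurs depends only on the revealed signs. The other signs therefore remain independent with means $\pi_j$. The conditional variance of $\sum_j\omega_j$ is at least $M-m-M/4\ge M/4$.

The centered summands are bounded by 2. By the Berry–Esseen theorem, any interval of length $\sqrt M/4$ has conditional probability at most $1/(2\sqrt{2\pi})+O(M^{-1/2})$. The total probability is at most $0.3+O(M^{-1/2})$, which is below $1/3$ for $M\ge M_0$. ∎

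### Proof of Theorem 3

**(i)** The idea is to make $h$ very small on fine sets that the sample is unlikely to visit.

Let $U_l=(4^{-l-1},4^{-l}]$ for $l\ge1$. Put $h_0=2^l$ on $U_l$ and $h_0=1$ elsewhere. Let $\mathcal H$ consist of the measurable $h$ with $0<h\le h_0$, $h=1$ on $(1/4,1]$, and $\mu(1/h)<\infty$. For $h\in\mathcal H$ we have $3/4\le\mu h\le3/2$. The model (13) satisfies (A1), (A2), and (A3) with $F=C/h$ and $r=2$.

Since $\mu\{(1+T)h\}=1$, we have $\mu h=1/(1+P_hT)$. Suppose that a sampling-free estimator is efficient for every $h\in\mathcal H$. By (14), the sampling-free statistic $\hat Z_n=1/(1+\hat T)$ satisfies
$$\hat Z_n=\mu h+o_p(n^{-1/2})\qquad\text{for every }h\in\mathcal H.\tag{15}$$

We construct decreasing functions $h_l\in\mathcal H$ and integers $n_l$, starting from $h_0$ and $n_0=1$. Step $l$ changes the function only on $U_l$. Write $Z_l=\mu h_l$.

Given $h_{l-1}$, let $\chi_n(x_1,\dots,x_n)$ be the probability, over any internal randomness, that $|\hat Z_n-Z_{l-1}|\le n^{-1/2}/4$ when the evaluations return $h_{l-1}(x_i)$. By (15), $\mathrm E_{h_{l-1}}\chi_n\to1$. For large $n$ put
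$$\rho=\frac{n^{-1/2}}{2^l\mu(U_l)}<1,\qquad g=h_{l-1}(1-\rho1_{U_l}),$$
so that $\mu g=Z_{l-1}-n^{-1/2}$. For fixed $l$, the ratio $dP_g/dP_{h_{l-1}}$ is $1+O(n^{-1/2})$ uniformly in $x$ and has mean one. Its second moment is therefore at most $1+C_l/n$. By Cauchy–Schwarz,
$$\mathrm E_g(1-\chi_n)\le e^{C_l/2}\{\mathrm E_{h_{l-1}}(1-\chi_n)\}^{1/2}\to0 .$$
Fix $n=n_l\ge10^4n_{l-1}^2$ such that $\rho<1$ and $\mathrm E_g\chi_n>0.9$.

Divide $U_l$ into $N'$ equal intervals, and let $S$ be the union of their left parts of relative length $\rho$. The function $g_{N'}=h_{l-1}(1-1_S)$ has the same integral as $g$. As $N'\to\infty$, its integral over every interval converges to that of $g$. So the integrals of $\prod_{i\le n}g_{N'}(x_i)$ over boxes converge to those of $\prod_{i\le n}g(x_i)$. These products are dominated by the integrable function $\prod_ih_{l-1}(x_i)$, so the convergence extends to all bounded measurable test functions. Fix $N'$ with $\mathrm E_{g_{N'}}\chi_n>0.9$, and call the resulting set $S_l$.

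Define $h_l=2^l/(10\sqrt{n_l})$ on $S_l$, and $h_l=h_{l-1}$ elsewhere. Since $\mu(S_l)=2^{-l}n_l^{-1/2}$,
$$\mu(1_{S_l}h_l)=\frac1{10n_l},\qquad \mu(1_{S_l}/h_l)=10\cdot4^{-l},\qquad Z_l\le Z_{l-1}-0.9\,n_l^{-1/2}.$$
Under $h_l$, all $n_l$ observations avoid $S_l$ with probability at least $1-\frac1{10}\cdot\frac43=\frac{13}{15}$. Given this event, they are a sample from $P_{g_{N'}}$, and the evaluations agree with $h_{l-1}$. Therefore
$$\Pr\nolimits_{h_l}\big(|\hat Z_{n_l}-Z_{l-1}|\le n_l^{-1/2}/4\big)\ge0.9\cdot\tfrac{13}{15}=0.78.\tag{16}$$

The limit $h=\lim_lh_l$ belongs to $\mathcal H$, since $\sum_l4^{-l}<\infty$. It differs from $h_l$ only on $\bigcup_{k>l}S_k$. This set has $P_{h_l}$-probability at most
$$\tfrac43\sum_{k>l}n_k^{-1/2}\le0.03/n_l .$$
Off this set the evaluations of $h$ and $h_l$ agree, and the density of $P_h$ is at least that of $P_{h_l}$. So the event in (16) has probability at least $0.75$ under $h$. On that event, $\hat Z_{n_l}-\mu h\ge0.65\,n_l^{-1/2}$, because $\mu h\le Z_l$. This holds for every $l$ and contradicts (15).

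**(ii)** Put $\delta_l=2^{-l-1}$ for $l\ge1$. Since $\liminf m_n/n=0$, we can choose $n_l\uparrow\infty$ with $160n_l\delta_l^2\ge\max(2m_{n_l},M_0)$. Let $M_l=\lceil160n_l\delta_l^2\rceil\le320n_l\delta_l^2$. With independent uniform signs, define
$$h=1+\sum_{l\ge1}\delta_l\sum_{j\le M_l}\omega_{lj}\psi_j^{M_l}.$$
Every realization is a continuous density with values in $[1/2,3/2]$, and (13) satisfies Assumption A with bounded $F$.

Condition on the signs at all levels other than $l$. Then $P_hT$ equals a known constant plus $2\beta\delta_lM_l^{-1}\sum_j\omega_{lj}$. Since $\beta\delta_l/(4\sqrt{M_l})\ge\beta/(72\sqrt{n_l})$, Lemma 2 gives, at sample size $n_l$,
$$\mathrm E_\omega\Pr\nolimits_h\left(|\hat T-P_hT|>\frac{\beta}{72\sqrt{n_l}}\right)\ge\frac23\qquad\text{for all }l .$$
If the estimator were efficient for every realization, (14) and dominated convergence would make the left side tend to zero. ∎

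### Proof of Theorem 4 and Corollary 4.1

Let $M$ be the smallest $d$th power that is at least $2\max(m,m_*)$. Then $M\le2^{d+1}\max(m,m_*)$. Take $h_0=1$ and $\delta=M^{-\nu/d}/13$. Since $M^{1+2\nu/d}\ge n$, Lemma 2 applies for large $n$.

The bumps have disjoint supports and scale $M^{-1/d}$, so $\|h_\omega\|_\nu\le C$ and $3/4\le h_\omega\le5/4$. This gives (B1) and (B2). Also
$$\nabla^2\ell(\tau)=\mu(q_\tau ss^\top)\succeq\tfrac34e^{-3}\,\mathrm{diag}(1,\mu T^2),$$
which gives (B3). Thus all these models lie in $\mathcal C(\nu,K_0)$ for some $K_0=K_0(\nu,d)$.

Put $Z_0(\theta)=\mu e^{\theta T}$ and $z=\beta\delta M^{-1}\sum_j\omega_j$. Because $T=\pm1$ on the bumps, the normalizing constant is exactly $Z_0(\theta)+2z\sinh\theta$. By (12), the MLE is interior with probability tending to one, uniformly in $\omega$. On that event the likelihood equation reads $z=\zeta(\hat\theta_{\rm ML})$, where
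$$\zeta(\theta)=\frac{(\mathbb P_nT)Z_0(\theta)-Z_0'(\theta)}{2\cosh\theta-2(\mathbb P_nT)\sinh\theta}.$$
The function $\zeta$ is computable from the observations alone. Its denominator is at least $2/e$ on $[-1,1]$, so it is Lipschitz there with a nonrandom constant $C_1$.

We may truncate $\hat\theta$ to $[-1,1]$, since this does not increase its distance to the MLE. Put $Y=M\zeta(\hat\theta)/(\beta\delta)$. If the MLE is interior and
$$|\hat\theta-\hat\theta_{\rm ML}|\le\frac{\beta\delta}{8C_1\sqrt M},\tag{17}$$
then $|Y-\sum_j\omega_j|\le\sqrt M/8$. By Lemma 2, the probability of (17), averaged over $\omega$, is at most $1/3+o(1)$. The right side of (17) is at least $c_0\max(m,m_*)^{-1/2-\nu/d}$ for a suitable $c_0$. This proves Theorem 4.

For the corollary, (12) shows that uniform efficiency is equivalent to $\sqrt n(\hat\theta-\hat\theta_{\rm ML})\to0$ in probability, uniformly over the class. If $m/m_*$ is bounded along a subsequence, Theorem 4 rules this out. If $m/m_*\to\infty$, Theorem 2 gives it. For $m_*\le m\le n$, the rates in the two theorems coincide. ∎
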